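# Dictionary Learning from Few Spanning Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The *spanning subspace* of a sparse sample $\mathbf y=\mathbf D\mathbf x$ is the span of the $s$ columns of $\mathbf D\in\mathbb R^{M\times K}$ that the sample uses. Novikov and White recover an overcomplete dictionary by estimating more than $K\log K$ such subspaces and intersecting them. We ask how many are really needed. For random supports with $K/s\to\infty$, and under mild growth conditions, we prove that all dictionaries in general position share one sharp threshold. It lies within a factor $1.6$ of
$$\frac Ks\left(\log K+\frac{M-1}{M-s}\right).$$
The result continues past the usual uniqueness barrier $s\le M/2$. It gives polylogarithmically many subspaces at almost-linear sparsity and $(1+o(1))K$ hyperplanes at $s=M-1$.

We also prove a stable version. Suppose that every $(1+\gamma)s$ columns have bounded condition number. A polynomial-time algorithm then takes $O((K/s)\log K)$ subspaces, each with an adversarial error $\varepsilon$ below a constant, and returns every support exactly and every column to within $O(\varepsilon)$. Both the number of subspaces and the error are of optimal order.

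## 1 Introduction

Many signals are short linear combinations of vectors from a fixed list. The list is a *dictionary* $\mathbf D=(\mathbf d_1\ \cdots\ \mathbf d_K)\in\mathbb R^{M\times K}$, its columns are *atoms*, and dictionary learning asks for the atoms when only the signals are known. Geometrically, each signal lies in a subspace spanned by $s$ atoms, and the atoms sit where these subspaces cross.

Novikov and White (2022) turn this picture into an algorithm. They estimate the spanning subspace of each sample by a spectral method, and then find atoms by intersecting the estimates. The second step is an inverse problem in its own right, and it is the subject of this paper:

> *How many spanning subspaces determine the dictionary, and how large and how inaccurate may they be?*

### 1.1 Prior Work

Novikov and White use on the order of $K\ell\log K$ subspaces, where $\ell\approx\log K/\log(K/s)$. They divide these into disjoint blocks of size $\ell$ and obtain at most one atom per block. Their analysis assumes a restricted isometry constant $\delta_{2s}<1/8$, and it turns a subspace error $\varepsilon$ into an atom error $O(\ell\varepsilon)$.

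Intersections of spans also underlie the classical uniqueness theorems. Georgiev, Theis and Cichocki (2005) treat $s=M-1$ using all $\binom K{M-1}$ spanning hyperplanes. Aharon, Elad and Bruckstein (2006) and Hillar and Sommer (2015) use all $\binom Ks$ supports and assume that every $2s$ atoms are independent. The closest uniqueness result is that of Garfinkle and Hillar (2019). They prove uniqueness and stability when the supports form a regular hypergraph in which each atom is the only common element of the supports containing it. They require the atoms in any two supports to be jointly independent.

Sitharam, Tarifi and Wang (2014) pose the problem of finding a smallest spanning set for a subspace arrangement. Naini et al. (2008) propose, as a heuristic, estimating only some of the subspaces and searching for directions close to several of them. That every atom must be observed at least once is the coupon-collector bound noted by Spielman, Wang and Wright (2012).

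In coding theory, Brakensiek, Gopi and Makam (2023) give a formula for the dimension of an intersection of column spans of a *generic* matrix. The formula can fail for a matrix that is merely in general position. We know of no earlier sharp threshold for the number of random spans, and of no efficient stable recovery from so few of them when $s>M/2$.

### 1.2 Our Contribution

We give three answers.

1. **A sharp threshold** (Theorem 4.1). We find the required number of subspaces up to a factor $1+o(1)$, for every dictionary in general position and for sparsity up to $M-1$. No incoherence, conditioning or genericity is assumed.
2. **An exact stopping rule** (Theorem 4.2). For $s\le(1-\gamma)M$ and $K\le M^{1+o(1)}$, we identify the exact subspace at which the dictionary becomes determined.
3. **Stable recovery in polynomial time** (Theorem 4.3). The guarantee compares with the earlier intersection step as follows.

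| | Novikov and White | Theorem 4.3 |
|---|---|---|
| Subspaces | $O(K\ell\log K)$ | $O((K/s)\log K)$ |
| Conditioning | $2s$ atoms, $\delta_{2s}<1/8$ | $(1+\gamma)s$ atoms, any constant |
| Atom error | $O(\ell\varepsilon)$ | $O(\varepsilon)$ |

The weaker conditioning hypothesis allows any fixed ratio $s/M<1$. It therefore covers dictionaries for which some vectors have several $s$-sparse representations.

### 1.3 Intuition

Call the number of observed subspaces containing a vector its *degree*. Any $\lfloor m\rfloor$ of the subspaces share a nonzero vector for dimension reasons alone, where $m=(M-1)/(M-s)$. An atom must therefore be seen about $m$ times before it can stand out. The threshold is the time at which this has happened to every atom.

The work lies in showing that no other vector has degree much above $m$. This cannot be argued from an absence of coincidences. For example, take $\mathbf d_k\propto(1,k,\dots,k^{M-1})$ and $s=M-1$. The vector $(0,\dots,0,1,t)$ lies in the span of a support exactly when the indices in that support sum to $t$. For a suitable $t$, this happens for at least a $1/(KM)$ fraction of all supports.

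We rely on the randomness of the supports instead. Each new subspace almost always cuts the running intersection by about as much as it would for a generic dictionary. The exceptions are rare enough for a union bound over all tuples of subspaces.

## 2 Conventions and Data Model

Throughout, $2\le s<M\le K$ and the atoms are unit vectors. For $\Omega\subseteq\{1,\dots,K\}$, let $\mathcal S(\Omega)=\operatorname{span}\{\mathbf d_k:k\in\Omega\}$. We observe $\mathcal S_i=\mathcal S(\Omega_i)$ for $i=1,\dots,J$, but not the supports $\Omega_i$.

**Definition 2.1.** The subspaces *determine* $\mathbf D$ if the following holds. Whenever a matrix $\mathbf D'$ has at most $K$ columns and each $\mathcal S_i$ is spanned by some of them, $\mathbf D'$ equals $\mathbf D$ up to permutation and scaling of columns.

### 2.1 Notation and Conventions

We write
$$p=\frac sK,\qquad q=M-s,\qquad m=\frac{M-1}{q},\qquad \ell_0=\frac{\log K}{\log(1/p)}.$$
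Thus $\ell_0\ge1$ and $p^{\ell_0}=1/K$. The *incidence set* of atom $k$ is $A_k=\{i\le J:k\in\Omega_i\}$, and $\deg(\mathbf v)=|\{i\le J:\mathbf v\in\mathcal S_i\}|$. The orthogonal projection onto $\mathcal S_i$ is $\mathbf P_i$. Unmarked norms are Euclidean or operator norms. "With high probability" means with probability tending to one as $M\to\infty$.

### 2.2 Data Model

Unless stated otherwise, the dictionary is fixed and the supports are independent, uniformly random $s$-element sets. We consider two classes of dictionaries.

**Definition 2.2.** The dictionary is in *general position* if every $M$ atoms are linearly independent.

**Definition 2.3.** Let $\gamma,\sigma\in(0,1]$ and $r=\lceil(1+\gamma)s\rceil$. The dictionary is *$(\gamma,\sigma)$-conditioned* if $r\le M$ and
$$\sigma\|\mathbf a\|\le\|\mathbf D\mathbf a\|\le\sigma^{-1}\|\mathbf a\|\quad\text{for all $r$-sparse }\mathbf a.$$

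The good dictionaries of Novikov and White are $(1,7/8)$-conditioned. The next lemma, proved in Appendix A.1, supplies examples with much larger sparsity.

**Lemma 2.1.** *Fix $\xi\in(0,1)$ and $B\ge1$, and let $s\le(1-\xi)M$ and $K\le BM$. A dictionary of independent uniform unit vectors is $(\xi/2,\sigma)$-conditioned with high probability, where $\sigma>0$ depends only on $\xi$ and $B$.*

We use two standard concentration bounds. The indicators $\mathbb 1_{k\in\Omega_i}$ are negatively associated, as are increasing functions of disjoint sets of them (Dubhashi and Ranjan, 1998). A sum $Z$ of independent or negatively associated variables in $[0,b]$ satisfies
$$\mathbb P(Z\le \mathbb EZ/2)\le\exp(-\mathbb EZ/(8b)).\tag{1}$$
Next, suppose that a function $F$ of $t$ supports changes by at most $b$ when one element of one support is exchanged. Azuma's inequality gives
$$\mathbb P(F>\mathbb EF+x)\le\exp(-x^2/(2b^2ts)).\tag{2}$$

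## 3 Algorithm

Both algorithms use each subspace in many intersections. This allows the number of subspaces to be far smaller than the number of atoms.

### 3.1 Exact Intersection

> **Algorithm 1.**
> **Input:** subspaces $\mathcal S_1,\dots,\mathcal S_J$ and an integer $L$.
> 1. Compute $\bigcap_{i\in\mathcal I}\mathcal S_i$ for every $L$-element set $\mathcal I$.
> 2. Return the distinct one-dimensional intersections.

### 3.2 Stable Intersection

With noisy input, we replace intersection by the usual least-squares version. Given estimated subspaces $\widehat{\mathcal S}_i$ with orthogonal projections $\widehat{\mathbf P}_i$, put
$$\widehat{\mathbf H}_{\mathcal I}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}(\mathbf I-\widehat{\mathbf P}_i).$$
Let $\lambda_1\le\lambda_2$ be its two smallest eigenvalues, and let $\mathbf u_{\mathcal I}$ be a unit eigenvector for $\lambda_1$.

> **Algorithm 2.**
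> **Input:** estimates $\widehat{\mathcal S}_1,\dots,\widehat{\mathcal S}_J$, an integer $\ell$, and constants $\sigma,g,\varepsilon_0$.
> 1. Accept an $\ell$-element set $\mathcal I$ if $\lambda_1(\widehat{\mathbf H}_{\mathcal I})\le\varepsilon_0^2$ and $\lambda_2(\widehat{\mathbf H}_{\mathcal I})\ge g^2/4$.
> 2. For each accepted $\mathcal I$, record the set $A=\{i\le J:\operatorname{dist}(\mathbf u_{\mathcal I},\widehat{\mathcal S}_i)<\sigma/2\}$.
> 3. Return $(A,\mathbf u_A)$ for each distinct recorded set $A$.

Step 2 is the support test of Novikov and White, with a threshold adapted to $\sigma$.

### 3.3 Time Complexity

Each algorithm does a polynomial amount of real arithmetic for each of $\binom Jn\le(eJ/n)^n$ sets, where $n=L$ or $n=\ell$. Our parameters will satisfy $J=O(n\log(1/p)/p)$ with $p$ bounded away from $1$. The number of sets is therefore $p^{-O(n)}$.

Algorithm 1 will use $L=O(m+\ell_0)$, so it takes $K^{O(1)}(K/s)^{O(m)}$ operations. Algorithm 2 will use $\ell=O(\ell_0)$, so it takes $K^{O(1)}$ operations.

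## 4 Main Results

For $0<a\le\mu$, let $\Phi(\mu,a)=\mu-a-a\log(\mu/a)$. Define $\mu^*>m$ and $J^*$ by
$$\Phi(\mu^*,m)=\log K,\qquad J^*=\frac Ks\,\mu^*.$$
Since $0\le m\log(\mu^*/m)\le\mu^*/e$, we have
$$m+\log K\le\mu^*\le1.6\,(m+\log K).\tag{3}$$

**Theorem 4.1 (Sharp Threshold).** *Suppose that*
$$K/s\to\infty,\qquad K\le M^{O(1)},\qquad \log(K/s)=o\big((M-s)\log M\big).\tag{4}$$
*Fix $\eta\in(0,1)$ and let $\mathbf D$ be any dictionary in general position. The following hold with high probability, uniformly in $\mathbf D$.*

1. *If $J\le(1-\eta)J^*$, the subspaces do not determine $\mathbf D$.*
2. *If $J\ge(1+\eta)J^*$, they determine $\mathbf D$. Moreover, Algorithm 1, run on the first $\lceil(1+\eta)J^*\rceil$ subspaces with $L=\lceil(1+\eta/2)m+66\ell_0/\eta\rceil$, returns exactly the lines spanned by the atoms.*

Given the first two conditions in (4), the third holds whenever $M-s\to\infty$. It also holds whenever $K=s^{1+o(1)}$. The threshold has two simple limits:
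$$J^*\sim\frac Ks\log K\quad\text{if }M-s\gg \frac M{\log K},\qquad\qquad J^*\sim\frac{K}{M-s}\quad\text{if }M-s\ll\frac M{\log K}.$$
In the almost-linear regime $s=M/\log^aM$, $K=M\log^bM$ with $a,b>0$, the threshold is $(1+o(1))\log^{a+b+1}M$. For hyperplanes with the same $K$, it is $(1+o(1))K$. Algorithm 1 runs in polynomial time as long as $m=O(\ell_0)$, and in particular for every fixed ratio $s/M<1$.

### 4.1 The Exact Stopping Rule

If $A_k\subseteq A_{k'}$ for some $k\ne k'$, then replacing $\mathbf d_k$ by $\mathbf d_k+\mathbf d_{k'}$ changes none of the subspaces. Call the supports *separating* if no such inclusion holds. Over a wide range, which includes $K=O(M)$ with $s$ linear in $M$, this is the only obstruction.

**Theorem 4.2 (Stopping Rule).**

1. *If every $2s$ atoms are independent, then for arbitrary $s$-element supports, the subspaces determine $\mathbf D$ if and only if the supports are separating.*
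2. *Fix $\gamma>0$. Let $s\le(1-\gamma)M$ and $K\le M^{1+o(1)}$, and let $\mathbf D$ be in general position. With high probability over random supports, the same equivalence holds for all $J$ simultaneously.*

For exact subspaces, part 1 removes the regularity assumption of Garfinkle and Hillar.

### 4.2 Guarantees for Stable Intersection

**Theorem 4.3 (Stable Recovery).** *For all $\gamma,\sigma\in(0,1]$ there are positive constants $C_0,C_1,g,\varepsilon_0$ with the following property. Let $\mathbf D$ be $(\gamma,\sigma)$-conditioned, suppose that $s/\log K\to\infty$, and set*
$$J=\lceil C_0(K/s)\log K\rceil,\qquad \ell=\lceil C_1\ell_0\rceil.$$
*With high probability, the following holds simultaneously for all $\varepsilon\le\varepsilon_0$ and all estimates with $\max_i\|\widehat{\mathbf P}_i-\mathbf P_i\|\le\varepsilon$. Algorithm 2 returns exactly the sets $A_1,\dots,A_K$ in polynomial time, and*
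$$\min_\pm\|\mathbf u_{A_k}\pm\mathbf d_k\|\le3\varepsilon/g\qquad\text{for every }k.$$
*If $K/s\to\infty$, any fixed $C_0>1$ will do.*

The number of subspaces has optimal order, since with a small enough multiple of $(K/s)\log K$ some atom is never observed. When $K/s\to\infty$, the same is true of any multiple below $1$, so noise and polynomial running time cost nothing to first order. The error also has optimal order, since rotating the whole dictionary through an angle $\varepsilon/2$ moves each projection by at most $\varepsilon$.

The theorem can follow any method of subspace recovery. One case in which the subspaces are easy to estimate is that of samples arriving in groups with a common support.

**Corollary 4.4 (Jointly Sparse Samples).** *In the setting of Theorem 4.3, suppose that we observe $\mathbf Y_i=\mathbf D_{\Omega_i}\mathbf X_i+\mathbf E_i$ for $i\le J$. Let the $\mathbf X_i$ be arbitrary invertible $s\times s$ matrices, and suppose that $\|\mathbf E_i\|\,\|\mathbf X_i^{-1}\|\le\sigma\varepsilon/2$. With high probability, these $O(K\log K)$ samples yield every atom to within $3\varepsilon/g$ in polynomial time.*

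*Proof.* Let $\widehat{\mathbf P}_i$ project onto an $s$-dimensional space containing the columns of $\mathbf Y_i$. Then $(\mathbf I-\widehat{\mathbf P}_i)\mathbf D_{\Omega_i}=-(\mathbf I-\widehat{\mathbf P}_i)\mathbf E_i\mathbf X_i^{-1}$. The ranks agree, so $\|\widehat{\mathbf P}_i-\mathbf P_i\|=\|(\mathbf I-\widehat{\mathbf P}_i)\mathbf P_i\|\le\varepsilon$. ∎

## 5 Proofs of Theoretical Guarantees

We first reduce uniqueness to a comparison of degrees. We then bound the degrees of vectors other than atoms, in a different way for each theorem.

### 5.1 Degrees Determine the Dictionary

The *expansion* of $\mathbf v\in\mathcal S_i$ is its expression in the atoms of $\Omega_i$.

**Lemma 5.1.** *Suppose that every $s+1$ atoms are independent and every $A_k$ is nonempty. Suppose also that $\deg(\mathbf v)<|A_k|$ whenever the expansion of $\mathbf v$ in some $\mathcal S_i$ uses $\mathbf d_k$ and at least one other atom. Then the subspaces determine $\mathbf D$.*

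*Proof.* Independence gives $\deg(\mathbf d_k)=|A_k|$. Let $\mathbf D'$ be as in Definition 2.1, and for each $i$ choose a basis $\{\mathbf d'_j:j\in\Omega_i'\}$ of $\mathcal S_i$. The determinant of the change of basis has a nonzero term. This gives a bijection $\pi_i:\Omega_i'\to\Omega_i$ such that the expansion of $\mathbf d_j'$ uses $\mathbf d_{\pi_i(j)}$.

Hence $\deg(\mathbf d_j')\le|A_{\pi_i(j)}|$, with equality only if $\mathbf d'_j$ is parallel to $\mathbf d_{\pi_i(j)}$. Each column $\mathbf d'_j$ belongs to at most $\deg(\mathbf d_j')$ of the chosen bases, so
$$K\ge\sum_{i}\sum_{j\in\Omega_i'}\frac1{\deg(\mathbf d_j')}\ge\sum_i\sum_{k\in\Omega_i}\frac1{|A_k|}=K.$$
Equality must hold in every term. All $K$ atoms therefore appear in $\mathbf D'$, up to scaling. ∎

The degrees of the atoms follow from a coupon-collector calculation with multiple copies, in the tradition of Newman and Shepp (1960). The proof is in Appendix A.2.

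**Lemma 5.2 (Coverage).** *Let $p\to0$, and fix $\eta\in(0,1)$ and $C>0$. With high probability:*

1. *if $J\le(1-\eta)J^*$, then $\min_k|A_k|<m$;*
2. *if $J\ge(1+\eta)J^*$, then $\min_k|A_k|>(1+\eta/2)m+C\ell_0$.*

### 5.2 Proofs for the Sharp Threshold

In this subsection, $\mathbf D$ is in general position, (4) holds, $M$ is large, and $\Omega$ is a random support. The first lemma reveals atoms one at a time and counts failures to gain rank. Arguments of this type are used for randomly punctured codes (Guo and Zhang, 2023).

**Lemma 5.3 (One Intersection).** *Let $V$ be a fixed subspace of dimension $n\ge1$, and let $u\ge\sqrt p\,n$. Then*
$$\mathbb P\big(\dim(V\cap\mathcal S(\Omega))>\max\{n-q,u\}\big)\le p^{u/3}.$$

*Proof.* Reveal the atoms of $\Omega$ in random order. Let $U_t$ be the sum of $V$ and the span of the first $t$ atoms. Call step $t$ *wasted* if $U_{t-1}\ne\mathbb R^M$ and the new atom lies in $U_{t-1}$.

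By general position, a proper subspace contains no more atoms than its dimension. The space $U_{t-1}$ has dimension at most $n+t-1$ and contains the $t-1$ revealed atoms. If it is proper, it therefore contains at most $n$ unrevealed atoms. Each step is wasted with conditional probability at most $n/(K-s)\le2n/K$.

If $U_s=\mathbb R^M$, the intersection has dimension $n-q$. Otherwise its dimension, $n+s-\dim U_s$, equals the number of wasted steps. With $w=\lfloor u\rfloor+1$, the probability of at least $w$ wasted steps is at most
$$\binom sw\left(\frac{2n}K\right)^w\le\left(\frac{2epn}w\right)^w\le(2e\sqrt p)^w\le p^{u/3}.\qquad\blacksquare$$

This bound is too weak once $V$ has very small dimension. It cannot be improved in general, because $V$ might be spanned by an atom. To exclude that possibility, say that $\mathbf v$ is *dense in* $\Omega$ if $\mathbf v\in\mathcal S(\Omega)$ and its expansion uses more than $M/2$ atoms.

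**Lemma 5.4 (Dense Coincidences).** *Let $h=\lceil\log^2M\rceil$. For every fixed $\mathbf v$,*
$$\mathbb P(\mathbf v\text{ is dense in }\Omega)\le M^{-q/3}+2(2/3)^h.$$
*By (4), this is eventually smaller than any fixed power of $p$.*

*Proof.* We may assume $s>M/2$, so that $K\ge n:=M+h$. Generate $\Omega$ by choosing a random $n$-element set $T$ and then deleting $h+q$ random elements in order. Condition on $T$.

For each solution $\mathbf a$ of $\mathbf D_T\mathbf a=\mathbf v$, let $Z(\mathbf a)\subseteq T$ be its set of zero coordinates. Distinct solutions differ in at least $M+1$ coordinates, so their zero sets share fewer than $h$ elements. If $\mathbf v$ is dense in $\Omega$, all deleted elements lie in one zero set of size less than $n-M/2\le2n/3$. We divide the zero sets at the size $z=\sqrt{2hn}$.

*Sets smaller than $z$.* At most one solution vanishes on the first $h$ deleted elements. If its zero set is smaller than $z$, the other $q$ deleted elements all fall in it with probability at most $(z/M)^q\le M^{-q/3}$.

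*Sets of size at least $z$.* We count as in the Johnson bound. Take any $t\le z/h+1$ such sets $Z_1,\dots,Z_t$. Inclusion–exclusion gives
$$n\ge\sum_{j\le t}|Z_j|-\binom t2h\ge\frac12\sum_{j\le t}|Z_j|.$$
It follows that $t\le2n/z=z/h$. There cannot be $\lfloor z/h\rfloor+1$ such sets, so the inequality applies to the whole collection and $\sum_j|Z_j|\le2n$. The probability that one of size at most $2n/3$ contains all deleted elements is at most
$$\sum_{j:\,|Z_j|\le2n/3}(|Z_j|/n)^{h+q}\le2(2/3)^h.\qquad\blacksquare$$

We now combine the two lemmas.

**Lemma 5.5 (Only Atoms Have High Degree).** *Let $J=\lceil(1+\eta)J^*\rceil$, and let $L$ be as in Theorem 4.1. With probability at least $1-2/K$, every vector that is not a multiple of an atom has degree less than $L$.*

*Proof.* By (3),
$$J\le4(m+\ell_0)\,\frac{\log(1/p)}{p}.\tag{5}$$
We count separately the subspaces in which a vector is dense and those in which it is not.

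*Expansions that are not dense.* By general position, a vector has at most one representation using at most $M/2$ atoms. If the vector is not a multiple of an atom, this representation uses two atoms $k\neq k'$. Every subspace that contains the vector without its being dense is then indexed by $A_k\cap A_{k'}$.

Put $L_1=\lceil\eta m/4+6\ell_0\rceil$. By (5), $eJp^2/L_1\le\sqrt p$, and so
$$\mathbb P(|A_k\cap A_{k'}|\ge L_1)\le(eJp^2/L_1)^{L_1}\le p^{3\ell_0}=K^{-3}.$$
With probability at least $1-1/K$, all these intersections have fewer than $L_1$ elements.

*Dense expansions.* Put
$$n_0=\lceil45/\eta\rceil,\qquad L_2=\lceil(1+\eta/4)(m+2\ell_0+n_0)\rceil.$$
Fix indices $i_1<\dots<i_{L_2}$. Let $V_0=\mathbb R^M$ and $V_t=V_{t-1}\cap\mathcal S_{i_t}$, and write $v_t=\dim V_t$. Call step $t$ *exceptional* in either of two cases:

- (a) $v_{t-1}>n_0$ and $v_t>\max\{v_{t-1}-q,\ \sqrt p\,v_{t-1},\ n_0\}$;
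- (b) $v_{t-1}\le n_0$, $V_t=V_{t-1}$, and some vector of $V_{t-1}$ is dense in $\Omega_{i_t}$.

Given the earlier supports, a step is exceptional with probability at most $p^{n_0/3}$. In case (a), this is Lemma 5.3.

For case (b), consider all supports whose span contains $V_{t-1}$. Each coefficient in the expansion over such a support is a linear functional on $V_{t-1}$. There are finitely many of these, so we can choose $\mathbf w\in V_{t-1}$ at which all the nonzero ones are nonzero. This choice depends only on $V_{t-1}$. In case (b), $\mathbf w$ itself is dense in $\Omega_{i_t}$, and Lemma 5.4 applies.

Now suppose that one vector is dense in all $L_2$ supports. It lies in every $V_t$, so $v_t\ge1$ throughout. Every step that is not exceptional is of one of three kinds:

- it lowers the dimension by at least $q$, which happens at most $m$ times;
- it multiplies the dimension by at most $\sqrt p$, which happens at most $2\ell_0$ times;
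- it strictly lowers the dimension to a value at most $n_0$, which happens at most $n_0$ times.

At least $\eta L_2/5$ steps are therefore exceptional. This has probability at most $2^{L_2}p^{n_0\eta L_2/15}\le(2p^3)^{L_2}$. By (5), a union bound over the choices of indices gives
$$\binom J{L_2}(2p^3)^{L_2}\le\big(8ep^2\log(1/p)\big)^{L_2}\le p^{L_2}\le1/K.$$

Outside the two failure events, every vector that is not a multiple of an atom has degree at most
$$(L_1-1)+(L_2-1)<(1+\eta/2)m+66\ell_0/\eta\le L.\qquad\blacksquare$$

**Proof of Theorem 4.1.** If $J\le(1-\eta)J^*$, Lemma 5.2 gives an atom with $|A_k|<m$. Then
$$\dim\bigcap_{i\in A_k}\mathcal S_i\ge M-q|A_k|>1,$$
where the empty intersection is $\mathbb R^M$. Moving $\mathbf d_k$ slightly off its line within this intersection preserves every $\mathcal S_i$. This proves part 1.

Additional subspaces cannot destroy uniqueness, so for part 2 we may take $J=\lceil(1+\eta)J^*\rceil$. By Lemmas 5.2 and 5.5, the vectors of degree at least $L$ are exactly the multiples of atoms. Lemma 5.1 then gives uniqueness. Every $L$-fold intersection lies in the union of the $K$ atomic lines, so it is either zero or one of these lines. Each line occurs because $|A_k|\ge L$. ∎

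### 5.3 Proof of the Stopping Rule

Necessity was shown before Theorem 4.2. For sufficiency we check the hypotheses of Lemma 5.1. Separating supports have no empty incidence set.

Call $\mathbf v$ *consistent* if it has the same expansion in every $\mathcal S_i$ containing it. If that expansion uses the set of atoms $C$, then $\deg(\mathbf v)=|\bigcap_{k\in C}A_k|$. When the supports are separating and $|C|\ge2$, this is less than $|A_k|$ for every $k\in C$. If every $2s$ atoms are independent, all vectors are consistent, which proves part 1.

For part 2 we may assume $s>M/2$, so that $p=M^{-o(1)}$. Call a vector *long* if it is not a combination of $q$ or fewer atoms. Since $q+s=M$, every vector that is not long is consistent. Put $L_0=\lceil2/\gamma^2\rceil$. We claim that, with high probability, the first $K^2$ supports have three properties.

*(i) No long vector lies in $L_0$ of the subspaces.* We adapt the pruning argument of Kopparty, Ron-Zewi, Saraf and Wootters (2018). Fix a subspace $V$. Generate $\Omega$ by choosing $M$ random atoms and deleting $q$ of them one at a time, and follow the intersection of $V$ with the span of the remaining atoms.

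While this intersection contains a long vector, the next deletion lowers its dimension with probability at least $q/M\ge\gamma$. Compare with a $\mathrm{Binomial}(q,\gamma)$ variable and apply (1). Except with probability $e^{-\gamma^2M/8}$, either $V\cap\mathcal S(\Omega)$ contains no long vector or its dimension is at most $\dim V-\gamma^2M/2$. No long vector survives $L_0$ such intersections. A union bound over at most $K^{2L_0}$ tuples proves (i).

*(ii) Any $L_0$ of the supports share at least two atoms.* The number of shared atoms has mean $Kp^{L_0}=M^{1-o(1)}$. Apply (1) and the same union bound.

*(iii) The $K^2$ supports are separating.* A support contains $k$ and omits $k'$ with probability at least $1/K$. The failure probability is thus at most $K^2e^{-K}$.

Suppose now that the first $J\le K^2$ supports are separating. If $|A_k|\le L_0$, then (ii) gives $k'\neq k$ with $A_k\subseteq A_{k'}$, a contradiction. So every atom has degree above $L_0$, while every long vector has degree below $L_0$ by (i). The remaining vectors are consistent, and Lemma 5.1 applies. By (iii), separation and uniqueness both hold at $J=K^2$, and both persist for larger $J$. ∎

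### 5.4 Proofs for Stable Intersection

In this subsection, the hypotheses of Theorem 4.3 are in force. Call a vector *$\beta$-spread* if its distance from $\mathbf D\mathbf a$ exceeds $\beta$ for every $(r-s)$-sparse $\mathbf a$. This is the incompressibility of Rudelson and Vershynin (2008), measured relative to the dictionary. The next lemma is a stable form of property (i) above.

**Lemma 5.6 (Spread Vectors Are Near Few Subspaces).** *For each $\beta\in(0,1)$ there are constants $\theta(\beta)\in(0,\beta)$ and $L_*(\beta)$, depending also on $\gamma$ and $\sigma$, such that the following holds with high probability. No $\beta$-spread unit vector is within distance $\theta(\beta)$ of $L_*(\beta)$ of the subspaces.*

*Proof.* Generate a support by choosing an $r$-element set $T$ and deleting a random subset $R$ of size $r-s\ge\gamma r/2$. Write a fixed unit vector as $\mathbf w=\mathbf D_T\mathbf a+\mathbf e$ with $\mathbf e\perp\mathcal S(T)$. Conditioning of the dictionary gives
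$$\operatorname{dist}(\mathbf w,\mathcal S(T\setminus R))^2\ge\|\mathbf e\|^2+\sigma^2\|\mathbf a_R\|^2.\tag{6}$$
Put $\kappa=\gamma\sigma^4/2$. Averaging (6) over $R$ gives at least $\|\mathbf e\|^2+\kappa\|\mathbf D_T\mathbf a\|^2\ge\kappa$. Therefore
$$\mathbb E\,\mathbf P_i\preceq(1-\kappa)\mathbf I.\tag{7}$$

*Step 1: one spread vector.* Set $\theta_1=\sqrt\gamma\,\sigma^2\beta/8$ and $c_1=\gamma^2\sigma^4\beta^2/256$. We show that a fixed $(\beta/2)$-spread unit vector satisfies
$$\mathbb P\big(\operatorname{dist}(\mathbf w,\mathcal S_i)\le\theta_1\big)\le e^{-c_1s}.\tag{8}$$
Condition on $T$. If $\|\mathbf e\|>\beta/4$, the event is impossible by (6). Otherwise, obtain $\mathbf b$ from $\mathbf a$ by setting its $r-s$ entries of largest magnitude to zero. Since $\mathbf w$ is spread, $\|\mathbf D_T\mathbf b\|\ge\beta/4$. Thus
$$\|\mathbf b\|\ge\frac{\sigma\beta}4,\qquad\|\mathbf b\|_\infty^2\le\frac{\|\mathbf a\|^2}{r-s}\le\frac1{\sigma^2\gamma s}.$$
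The mean of $\|\mathbf b_R\|^2$ is at least $\gamma\sigma^2\beta^2/32$. By (1), $\|\mathbf b_R\|^2>\gamma\sigma^2\beta^2/64$ except with probability $e^{-c_1s}$. Together with (6), this proves (8).

*Step 2: reduction to a small subspace.* Choose a constant $t$ such that $8(1-\kappa)^t\log(12/\theta_1)\le c_1/2$. Fix distinct indices $i_0,\dots,i_{t+1}$ and let $\mathbf B=\mathbf P_{i_t}\cdots\mathbf P_{i_0}$. By (7),
$$\mathbb E\|\mathbf B\|_F^2\le(1-\kappa)^ts.$$
Exchanging one atom changes a projection by a difference of two rank-one projections. It therefore changes $\|\mathbf B\|_F^2$ by at most $4$. By (2), $\|\mathbf B\|_F^2\le2(1-\kappa)^ts$ except with probability $e^{-c_2s}$, for a constant $c_2>0$.

On this event, let $V$ be spanned by the right singular vectors of $\mathbf B$ with singular value at least $1/2$. Then $\dim V\le8(1-\kappa)^ts$. The unit sphere of $V$ has a $(\theta_1/4)$-net $\mathcal N$ of size at most $(12/\theta_1)^{\dim V}\le e^{c_1s/2}$.

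*Step 3: the last subspace.* Set $\theta=\theta_1^2/(192(t+1))$ and $L_*=t+2$. Suppose that a $\beta$-spread unit vector $\mathbf v$ is within $\theta$ of all $t+2$ subspaces. Then $\|\mathbf B\mathbf v-\mathbf v\|\le(t+1)\theta$, and so
$$1-2(t+1)\theta\le\|\mathbf B\mathbf v\|^2\le1-\tfrac34\operatorname{dist}(\mathbf v,V)^2.$$
It follows that $\operatorname{dist}(\mathbf v,V)\le\theta_1/8$. Hence some $\mathbf w\in\mathcal N$ satisfies $\|\mathbf v-\mathbf w\|\le\theta_1/2$. This $\mathbf w$ is $(\beta/2)$-spread and lies within $\theta_1$ of $\mathcal S_{i_{t+1}}$.

The last support is independent of $\mathcal N$. By (8), such a net point exists with probability at most $e^{-c_1s/2}$. Summing over index tuples bounds the total failure probability by $J^{L_*}(e^{-c_2s}+e^{-c_1s/2})$. This tends to zero because $s/\log K\to\infty$. ∎

For an index set $\mathcal I$, define
$$\|\mathbf v\|_{\mathcal I}^2=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\operatorname{dist}(\mathbf v,\mathcal S_i)^2,\qquad w_k(\mathcal I)=\frac{|\mathcal I\setminus A_k|}{|\mathcal I|}.$$
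The first expression defines a seminorm bounded by the Euclidean norm. The second is the fraction of supports in $\mathcal I$ that omit $k$.

**Lemma 5.7.** *Assume the conclusion of Lemma 5.6 for $\beta$. Let $|\mathcal I|\ge2L_*(\beta)$, and let $\mathbf v$ be a unit vector with $\|\mathbf v\|_{\mathcal I}\le\theta(\beta)/2$. Then some $(r-s)$-sparse $\mathbf a$ satisfies*
$$\|\mathbf v-\mathbf D\mathbf a\|\le\beta,\qquad\sum_kw_k(\mathcal I)\,a_k^2\le4\beta^2/\sigma^2.$$

*Proof.* By Markov's inequality, $\mathbf v$ is within $\theta(\beta)$ of at least half of the subspaces in $\mathcal I$. It is therefore not $\beta$-spread, which provides $\mathbf a$. The union of $\Omega_i$ with the support of $\mathbf a$ has at most $r$ elements, so $\operatorname{dist}(\mathbf D\mathbf a,\mathcal S_i)\ge\sigma\|\mathbf a_{\Omega_i^c}\|$. Square this, average over $\mathcal I$, and use $\|\mathbf D\mathbf a\|_{\mathcal I}\le2\beta$. ∎

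**Proof of Theorem 4.3.** Choose $f\in(0,1/4]$ whose binary entropy $H(f)$, in nats, is at most $\frac14\log(1+\gamma)$. Define in order
$$\beta_1=\frac{\sigma^2\sqrt f}4,\qquad g=\frac{\theta(\beta_1)}2,\qquad\beta_2=\frac{\sigma^3g}{100},\qquad\varepsilon_0=\frac{\theta(\beta_2)}4.$$
Let $C_1=\max\{6,2L_*(\beta_1),2L_*(\beta_2)\}$, and note that $\varepsilon_0\le\sigma g/100$. We work on the events of Lemma 5.6 for both $\beta_1$ and $\beta_2$.

Two elementary facts handle the input errors. By Minkowski's inequality, $(\mathbf v^T\widehat{\mathbf H}_{\mathcal I}\mathbf v)^{1/2}$ differs from $\|\mathbf v\|_{\mathcal I}$ by at most $\varepsilon$ for every unit $\mathbf v$. Consequently, if $\lambda_2(\widehat{\mathbf H}_{\mathcal I})\ge g^2/4$, expanding an atom in the eigenbasis gives
$$\min_\pm\|\mathbf u_{\mathcal I}\pm\mathbf d_k\|\le\frac3g\big(\|\mathbf d_k\|_{\mathcal I}+\varepsilon\big).\tag{9}$$

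*Every atom occurs at least $\ell$ times.* Since $p\le1/(1+\gamma)$, we have $\ell=O(\log K)$. For large enough $C_0$, (1) gives $\min_k|A_k|\ge\ell$ with high probability. If $p\to0$, then $m\le2/\gamma$ implies $J^*\sim(K/s)\log K$. Lemma 5.2 then gives the same conclusion for every fixed $C_0>1$.

*Every atom is isolated.* Say that $\mathcal I$ *isolates* $k$ if $\mathcal I\subseteq A_k$, $|\mathcal I|\ge\ell$, and $w_{k'}(\mathcal I)\ge f$ for all $k'\ne k$. Given $A_k$, the supports it indexes contain $k'$ independently, each with probability at most $p$. For a set $\mathcal I\subseteq A_k$ of size $n\ge\ell$ that depends only on $A_k$,
$$\mathbb P\big(w_{k'}(\mathcal I)<f\mid A_k\big)\le e^{H(f)n}p^{3n/4}\le p^{n/2}\le K^{-3}.$$
With high probability, then, every $k$ is isolated both by $A_k$ and by the first $\ell$ elements of $A_k$. In particular, the sets $A_k$ are distinct. The rest of the proof is deterministic, so it covers all admissible errors at once.

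*Isolating sets pass the eigenvalue test.* Let $\mathcal I$ isolate $k$. Suppose that a unit vector $\mathbf v\perp\mathbf d_k$ had $\|\mathbf v\|_{\mathcal I}\le g$. Lemma 5.7 with $\beta_1$ would give a vector $\mathbf a$ whose entries outside $k$ have norm at most $2\beta_1/(\sigma\sqrt f)$. Then
$$1=\operatorname{dist}(\mathbf v,\mathbb R\mathbf d_k)\le\beta_1+\frac{2\beta_1}{\sigma^2\sqrt f}\le\frac34,$$
a contradiction. The Courant–Fischer theorem now gives $\lambda_2(\widehat{\mathbf H}_{\mathcal I})\ge(g-\varepsilon)^2\ge g^2/4$. Since $\|\mathbf d_k\|_{\mathcal I}=0$, we also have $\lambda_1(\widehat{\mathbf H}_{\mathcal I})\le\varepsilon^2$. By (9), $\mathbf u_{\mathcal I}$ is within $3\varepsilon/g$ of $\pm\mathbf d_k$.

*Every accepted set points to an atom.* If $\mathcal I$ is accepted, then $\|\mathbf u_{\mathcal I}\|_{\mathcal I}\le2\varepsilon_0=\theta(\beta_2)/2$. Apply Lemma 5.7 with $\beta_2$. The resulting vector has $\|\mathbf a\|\ge\sigma/2$, so some $k$ satisfies $w_k(\mathcal I)\le16\beta_2^2/\sigma^4$. For this atom,
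$$\|\mathbf d_k\|_{\mathcal I}\le\sqrt{w_k(\mathcal I)}\le0.04\,\sigma g.$$
By (9), $\mathbf u_{\mathcal I}$ is within $0.15\,\sigma$ of $\pm\mathbf d_k$.

*The output is correct.* The distance from $\mathbf d_k$ to $\mathcal S_i$ is zero for $i\in A_k$ and at least $\sigma$ otherwise. Hence any unit vector within $0.15\,\sigma$ of $\pm\mathbf d_k$ causes Step 2 to record exactly $A_k$. Every recorded set is therefore an incidence set. Every $A_k$ is recorded, because its first $\ell$ elements isolate $k$. Finally, $A_k$ itself isolates $k$, so $\mathbf u_{A_k}$ has error at most $3\varepsilon/g$. The running time was bounded in Section 3.3. ∎

## 6 Conclusion

We have shown that, to first order, random spanning subspaces determine a dictionary in general position as soon as each atom lies on enough of them to be pinned down by a dimension count. When $(1+\gamma)s$ atoms are always well conditioned, an optimal number of subspaces also suffices for stable recovery in polynomial time.

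Several limits remain. Our results take the subspaces as input, so they do not lower the number of individual samples needed to estimate one subspace. The exponent in the running time of Algorithm 2 depends on $\gamma$ and $\sigma$ and is large. Theorem 4.1 leaves out the case in which $M-s$ is bounded and $K/M$ grows polynomially. Most interestingly, Algorithm 1 takes superpolynomial time once $m\log(K/s)\gg\log K$. We do not know whether hyperplanes can be decoded efficiently near the threshold.

## Appendix A: Technical Proofs

### A.1 Proof of Lemma 2.1

Obtain $\mathbf D$ by normalizing the columns of a standard Gaussian matrix $\mathbf G$. For large $M$ we have $r\le(1-\xi/2)M$. Proposition 10.4 of Halko, Martinsson and Tropp (2011) states that, for $M-r\ge4$ and $t\ge1$, the least singular value of an $M\times r$ standard Gaussian matrix satisfies
$$\mathbb P\left(s_{\min}\le\frac{M-r+1}{et\sqrt M}\right)\le t^{-(M-r+1)}.$$
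With $t=4^{2B/\xi}$, the right side is at most $4^{-K}$. A union bound over at most $2^K$ column sets shows that, with high probability, all $r$-column submatrices have least singular value at least $\xi\sqrt M/(2et)$. Also with high probability, $\|\mathbf G\|\le3\sqrt{BM}$ and all column norms lie in $[\sqrt M/2,2\sqrt M]$. Normalizing gives the claim. ∎

### A.2 Proof of Lemma 5.2

Each $|A_k|$ is $\mathrm{Binomial}(J,p)$. The function $\Phi$ is homogeneous of degree one, increasing in its first argument and decreasing in its second.

*Part 2.* Let $a=(1+\eta/2)m+C\ell_0$. The Chernoff bound gives $\mathbb P(|A_k|\le a)\le e^{-\Phi(pJ,a)}$ whenever $a\le pJ$. If $a\le(1+\eta)m$, then
$$\Phi(pJ,a)\ge(1+\eta)\Phi(\mu^*,m)=(1+\eta)\log K.$$
Otherwise $m=O(\ell_0)$, and so $a=o(\log K)$. Since $pJ\ge(1+\eta)\log K$, we get $\Phi(pJ,a)\ge(1+\eta-o(1))\log K$. In both cases, a union bound over $k$ finishes the proof.

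*Part 1.* By monotonicity, take $J=\lfloor(1-\eta)J^*\rfloor$. The events $\{|A_k|<m\}$ are pairwise negatively correlated. By Chebyshev's inequality, it is enough that their expected number tends to infinity. Passing to subsequences leaves three cases.

- If $m/\log K\to0$, then $\mu^*\sim\log K$. The expected number of empty incidence sets is $K(1-p)^J=K^{\eta-o(1)}$.
- If $m/\log K\to\infty$, then $\mu^*\sim m$. The average of the $|A_k|$ equals $pJ<m$, so the conclusion holds deterministically.
- If $m/\log K$ has a positive finite limit, let $a=\lfloor(1-\eta)m\rfloor$. Both $a$ and $pJ$ have order $\log K$. Since $p\to0$, Stirling's formula gives
$$\mathbb P(|A_k|=a)=\exp\big(-\Phi(pJ,a)+o(\log K)\big)=K^{-1+\eta+o(1)}.$$
The expected number of such atoms again tends to infinity. ∎
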